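# Sharp Risk Bounds with Polynomial Population Covering Numbers for Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive learning, a population of $N$ points is split at random into a training set and a test set. We determine what follows from covering numbers of order $\varepsilon^{-d}$ when they are measured only in the $L_2$ norm of the whole population. Consider a sample of size $n$ drawn without replacement, and $[0,1]$-valued functions of norm at most $n^{-1/2}$ whose covering numbers at radius $\varepsilon n^{-1/2}$ are at most $\varepsilon^{-d}$. We find the worst expected supremum of the unnormalized empirical process up to an additive constant depending on $d$. It is bounded for $d<2$, equals the iterated logarithm $\log^*(N/n)$ for $d=2$, and equals $\log\log(eN/n)/\log\frac d{d-2}$ for $d>2$, until it saturates at $n$. We give two applications. First, under a Bernstein condition and an Orlicz envelope, we obtain matching upper and lower excess risk bounds for empirical risk minimization and for the best proper learner, provided both sample sizes exceed a constant multiple of $1+(\log\log N)^2$. Second, we show that the same three regimes govern empirical risk minimization in bounded $d$-parameter models that are Lipschitz in mean square and have quadratic risk growth.

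## 1 Introduction

Covering numbers are a standard way to bound suprema of empirical processes. The usual maximal inequalities ask for covers under every empirical measure, or for covers by brackets [10, 16]. Covers in $L_2(P)$ for the sampling distribution alone are weaker. They allow learning when $P$ is known [4], but do not imply learnability in general [6].

Transductive learning [17] comes with a distinguished measure, the uniform distribution $P$ on a finite population. For this setting, [7] developed Rademacher bounds and [14] developed localized ones. [12] proved Bennett-type concentration for suprema, and [15] proved lower bounds for realizable classification. Most recently, [18, 19] sharpened the localized bounds for bounded losses. These localized bounds are stated through fixed points of expected suprema, which still have to be evaluated.

The paper [1] treats sub-Gaussian and sub-exponential losses. Its displayed complexity condition is $\log\mathcal N(\varepsilon,L_2(P))\le d\log(K/\varepsilon)$. With $n$ the smaller of the training and test sizes, it states excess risk bounds of order $(\log N+N/n)/n$. These do not tend to zero when $n\le\sqrt N$. We ask how much dependence on $N$ this condition really forces.

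The answer is given by the following function of the ratio $\kappa=N/n$:

$$
\Gamma_d(\kappa)=\begin{cases}0,&0<d<2,\\ \log^*\kappa,&d=2,\\[2pt] \dfrac{\log\log(e\kappa)}{\log\frac d{d-2}},&d>2.\end{cases}
$$

Here $\log^*\kappa$ is the number of logarithms needed to bring $\kappa$ down to at most $1$. Informally, $\Gamma_d$ counts the sample points that a class of dimension $d$ can fit through changes that are almost invisible in $L_2(P)$.

Section 2 fixes the setting, and Section 3 states the maximal inequalities. Subsection 4.1 applies them to the model of [1], and Subsection 4.2 to parametric models. The proofs are in the Appendix.

Our main results are the following.

- We prove a maximal inequality for possibly unbounded classes with polynomial population covering numbers. For $[0,1]$-valued classes localized at radius $n^{-1/2}$, an example shows that it is exact up to an additive constant.
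- Under the displayed covering condition of [1], a Bernstein condition and an Orlicz envelope, we determine the worst-case risk of empirical risk minimization (ERM) and the minimax risk of proper learners. The bounds match up to constant factors when $n\ge\max\{C,\Gamma_d(N)^2\}$. For fixed $n$, the upper bounds grow with $N$ like $\Gamma_d(N/n)$ rather than linearly.
- For bounded $d$-parameter models with mean-square Lipschitz losses and quadratic risk growth, the worst-case risk of ERM is of order $\min\{1,(1+\Gamma_d(N/n))/n\}$. Models with one, two and three parameters therefore have three different rates.

## 2 Preliminaries for Transductive Learning

Let $X$ be a set of $N=m+u$ points and $P$ the uniform distribution on it. For $S\subseteq X$, write $P_Sf$ for the average of $f$ over $S$. The training set is a uniformly random subset of size $m$, and the test set is its complement. Their averages are denoted by $P_m$ and $P_u$.

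A *problem* is a family of losses $\ell_w:X\to[0,\infty)$, $w\in\mathcal W$, forming a compact subset of $\mathbb R^X$. A *learner* sees the split and all losses at the training points, and returns some $\hat w\in\mathcal W$, possibly at random. Thus all learners are proper. This is the model of [1, 14] with an unrestricted label space, since the label of $x$ may be the vector $(\ell_w(x))_w$. The excess risk is

$$
\mathcal E_u(w)=P_u\ell_w-\min_{w'}P_u\ell_{w'}.
$$

ERM returns a minimizer $\hat w_m$ of $P_m\ell_w$. We let $w^*$ minimize $P\ell_w$ and put $f_w=\ell_w-\ell_{w^*}$.

For a uniformly random subset $S$ of size $n$, we use the notation

$$
\kappa=N/n,\qquad \mu=nP,\qquad \|f\|_\mu=(\mu f^2)^{1/2},\qquad Z(f)=\sum_{x\in S}f(x)-\mu f .
$$

Every point has $\mu$-mass $1/\kappa$, so $\|f\|_\infty\le\sqrt\kappa\,\|f\|_\mu$.

Covering numbers $\mathcal N$ use closed balls centered in the class. The positive constants $c,C$ may change between lines. They depend only on $d$ and on the parameters $\alpha,\gamma$ introduced below. The symbol $\asymp$ denotes equality up to such constants.

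## 3 Maximal Inequalities with Population Covering Numbers

Our first result says that, below the scale $\|\cdot\|_\mu\approx1$, the process is small apart from the contribution of a few sample points.

**Theorem 1.** (Maximal inequality for possibly unbounded classes) *Let $d>0$ and $M\ge1$. Suppose that $\mathcal N(\varepsilon,\mathcal F,\|\cdot\|_\mu)\le M\varepsilon^{-d}$ for $0<\varepsilon\le1$, and put*

$$
\omega(x)=\sup\{|f(x)-g(x)|:\ f,g\in\mathcal F,\ \|f-g\|_\mu\le2\}.
$$

*There is a deterministic map $\pi_0:\mathcal F\to\mathcal F$, taking at most $M$ values and satisfying $\|f-\pi_0f\|_\mu\le2$, with the following property. For $\delta\in(0,1)$ and $h=\log(eM/\delta)$, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}|Z(f-\pi_0f)|\le Ch+\max\left\{\sum_{x\in B}\omega(x):\ B\subseteq S,\ |B|\le\Gamma_d(\kappa)+\frac{Ch}{\log(eh)}\right\}.
$$

The coefficient of $\Gamma_d$ is exactly one, and it cannot be lowered.

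**Theorem 2.** (Worst-case expected supremum) *Let $d>0$ and $1\le n\le N$. Let $\mathcal F$ range over the classes of functions $X\to[0,1]$ such that $\|f\|_\mu\le1$ for all $f\in\mathcal F$ and $\mathcal N(\varepsilon,\mathcal F,\|\cdot\|_\mu)\le\varepsilon^{-d}$ for $0<\varepsilon\le1$. Then*

$$
\left|\ \sup_{\mathcal F}\ \mathbb E\sup_{f\in\mathcal F}|Z(f)|-\min\{n,\Gamma_d(N/n)\}\ \right|\le C.
$$

**Remark 1.** The normalization $Pf^2\le1/n$ is the one relevant to fast rates. A Gaussian process with the same covering numbers has a bounded expected supremum for every $d$. For $d<2$, Theorem 2 also follows from Pisier's entropy bound $\int\sqrt{\mathcal N(\varepsilon)}\,d\varepsilon$ [11]. For $d\ge2$, ordinary chaining with Bernstein's inequality gives $O(\log e\kappa)$. The decomposition theorems in [13] characterize expected suprema through a chaining part and a part without cancellation, but do not evaluate the second part from covering numbers. To our knowledge, the values for $d\ge2$ are new.

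**Remark 2.** The upper bound starts from the adaptive truncation used in bracketing arguments [10]. The new step is to count the truncated sample points jointly over all scales. The lower bound stores the locations of sample points in successive blocks of digits of the parameter, as in the bit-extraction technique [3]. At $d=2$ it also uses the classical logarithmic cutoff, which shows that points in the plane have zero capacity.

## 4 Risk Bounds for Transductive Learning

### 4.1 Matching Excess Risk Bounds with Unbounded Losses

Fix $d>0$ and $\alpha\in(0,\infty]$.

**Assumption 1** (Population entropy). $\mathcal N(\varepsilon,\{\ell_w\},L_2(P))\le\varepsilon^{-d}$ for $0<\varepsilon\le1$.

**Assumption 2** (Bernstein condition). $Pf_w^2\le Pf_w$ for all $w$.

**Assumption 3** (Envelope). The function $F=\sup_w\ell_w$ satisfies $P\exp(F^\alpha)\le2$. For $\alpha=\infty$, we require $F\le1$ instead.

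Other constants in these assumptions reduce to this case on dividing the losses by a constant. The values $\alpha=2$ and $\alpha=1$ give sub-Gaussian and sub-exponential envelopes. Define

$$
\rho_\alpha(n,\delta)=\frac\Lambda n\left(\frac{\log(en/\delta)}{\log(e\Lambda)}+\Gamma_d(N/n)\right),\qquad \Lambda=\min\left\{\frac Nn,\ \log^{1/\alpha}\frac{en}\delta\right\},
$$

and write $\rho_\alpha(n)=\rho_\alpha(n,1)$. In particular, $\rho_\infty(n)=(\log(en)+\Gamma_d(N/n))/n$.

Let $[z]_b$ be $z$ clipped to $[-b,b]$. Besides ERM, we consider a min-max rule in the style of [2]:

$$
\tilde w_m\in\arg\min_w\max_{w'}P_m[\ell_w-\ell_{w'}]_1 .
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold. For all $m,u\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E_u(\hat w_m)\le C\big(\rho_\alpha(m,\delta)+\rho_\alpha(u,\delta)\big),\qquad \mathcal E_u(\tilde w_m)\le C\big(\rho_\infty(m,\delta)+\rho_\alpha(u,\delta)\big).
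$$

**Theorem 4.** *Suppose $\min\{m,u\}\ge\max\{C,\Gamma_d(N)^2\}$. With suprema taken over the problems satisfying Assumptions 1–3,*

$$
\sup\mathbb E\,\mathcal E_u(\hat w_m)\asymp\rho_\alpha(m)+\rho_\alpha(u),\qquad \inf_{\text{learners}}\sup\mathbb E\,\mathcal E_u(\hat w)\asymp\rho_\infty(m)+\rho_\alpha(u).
$$

**Remark 3.** Integrated over $\delta$, Theorems 3 and 4 of [1] give $O((\log N+N/n)/n)$, where $n=\min\{m,u\}$. For $m\asymp\sqrt N$ this is of constant order, whereas our bound is $O(\log^{1+1/\alpha}(m)/m)$.

In the other direction, take $u\asymp N/\sqrt{\log N}$ and $\alpha\in\{1,2\}$. The bound of [1] is then $O(\log N/u)$, but every learner has worst-case risk at least $c\log^{3/2}N/(u\log\log N)$. So those two theorems do not hold under the displayed entropy condition alone. The wording of that condition in [1] also mentions universal entropy. If it is read as a bound over all measures, our upper bounds still apply, and we make no lower bound claim.

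**Remark 4.** The lower bound $\Gamma_d(N/m)/m$ for arbitrary learners uses labels that hide the distances between loss functions. We do not claim it when these distances are known in advance. The lower bounds involving $\Gamma_d(N/u)$, and those involving $\Gamma_d(N/m)$ for ERM, need only binary labels.

### 4.2 Exact Rates for Models with $d$ Parameters

In Theorem 4, the term $\Gamma_d$ competes with a logarithm of the sample size. In parametric models that logarithm disappears, and $\Gamma_d$ becomes the leading term. Fix an integer $d\ge1$ and $0<\gamma\le1/8$.

**Assumption 4.** $\mathcal W$ is the Euclidean unit ball of $\mathbb R^d$, the losses lie in $[0,1]$, and for all $w,w'$,

$$
\|\ell_w-\ell_{w'}\|_{L_2(P)}\le\|w-w'\|_2,\qquad Pf_w\ge\gamma\|w-w^*\|_2^2 .
$$

**Theorem 5.** *Let $m,u\ge1$ and $n=\min\{m,u\}$. With the supremum taken over the problems satisfying Assumption 4,*

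$$
\sup\mathbb E\,\mathcal E_u(\hat w_m)\asymp\min\left\{1,\frac{1+\Gamma_d(N/n)}n\right\}.
$$

*If $u\le m$, the lower bound holds for every learner.*

**Remark 5.** The textbook $1/n$ rate for M-estimation assumes a pointwise Lipschitz bound with a square-integrable constant [16, Corollary 5.53]. Theorem 5 gives the price of assuming Lipschitz continuity only in mean square. There is no price for one parameter. The price is $\log^*(N/n)$ for two parameters, and of order $\log\log(N/n)$ for three or more.

## 5 Conclusion

Polynomial covering numbers in the population norm control sampling without replacement up to about $\Gamma_d(N/n)$ exceptional points, and this count is attained. It gives the exact order of the risk in the two settings of Section 4. Our constants depend on $d$ and $\alpha$. We have not determined the behavior as $d\to2$, or the optimal dependence on the confidence level.

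## A Additional Lemmata

For every $A\subseteq X$ and every function $g$, we have the elementary bounds

$$
\mathbb P(A\subseteq S)\le\kappa^{-|A|},\qquad \mathbb P(A\cap S=\emptyset)\le(1-1/\kappa)^{|A|},\qquad \mathbb EZ(g)^2\le\|g\|_\mu^2. \tag{1}
$$

By [8, Theorem 4], Bernstein's inequality remains valid without replacement:

$$
\mathbb P\big(|Z(g)|>\sqrt{2s}\,\|g\|_\mu+s\|g\|_\infty\big)\le2e^{-s}\qquad(s>0). \tag{2}
$$

**Lemma 1.** *Let $b\ge1$, $\lambda=\min\{b,\kappa\}$ and $s=c_0\log(e\lambda)/\lambda$, where $c_0$ is a small absolute constant. If $0\le g\le b$, then $\mathbb Ee^{\pm sZ(g)}\le\exp(s\|g\|_\mu^2/8)$.*

*Proof.* Put $p=1/\kappa$ and $a_x=e^{\pm sg(x)}$. For the plus sign, expand $\prod_x(1+(a_x-1)1_{x\in S})$. For the minus sign, expand $\prod_x(a_x+(1-a_x)1_{x\notin S})$. All coefficients are nonnegative, so (1) gives

$$
\mathbb E\prod_{x\in S}a_x\le\prod_x(1-p+pa_x).
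$$

Hence $\log\mathbb Ee^{\pm sZ(g)}\le\sum_x\psi(\pm sg(x))$, where $\psi(v)=\log(1-p+pe^v)-pv$.

If $\lambda=b$, use $\psi(v)\le pv^2e^{|v|}/2$. The sum is at most $s^2e^{sb}\|g\|_\mu^2/2$, and $se^{sb}\le2c_0$ when $c_0\le1/2$.

If $\lambda=\kappa$, use the Kearns–Saul inequality [9, 5], with its coefficient extended by continuity:

$$
\psi(v)\le\frac{(1-2p)v^2}{4\log((1-p)/p)}\le\frac{Cv^2}{\log(e\kappa)}.
$$

Since $\sum_xg(x)^2=\kappa\|g\|_\mu^2$, the sum is at most $Cc_0s\|g\|_\mu^2$. □

**Lemma 2.** *Let $n\le N/2$, let $\mathcal G$ be a compact class of nonnegative functions, and let $y(x)$, $x\in X$, be independent uniform signs, independent of $S$. Then*

$$
\mathbb E\max_gP_S(yg)\ge\tfrac12\,\mathbb E\max_gP_Sg-\max_gPg .
$$

*Proof.* Split $S$ into $S_+$ and $S_-$ by sign. Let $\hat g$ maximize $\sum_{S_+}g$, chosen as a function of $S_+$. By symmetry, $\mathbb E\sum_{S_+}\hat g\ge\frac12\mathbb E\max_g\sum_Sg$.

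Given $S_+$, the set $S_-$ is a uniform subset of $X\setminus S_+$ of size $n-|S_+|$. Since $|X\setminus S_+|\ge N/2$,

$$
\mathbb E\sum_{S_-}\hat g\le2\,\mathbb E|S_-|\max_gPg=n\max_gPg .
$$

Subtract and divide by $n$. □

## B Proofs of Section 3

*Proof of Theorem 1.* **Decomposition.** Choose $J\ge1$ with $\sqrt\kappa\,2^{-J}\le1/n$. For $0\le j\le J$, fix a $2^{-j}$-net $T_j\subseteq\mathcal F$ with $|T_j|\le M2^{dj}$. Let $\pi_Jf$ be a nearest point to $f$ in $T_J$. Recursively, let $\pi_{j-1}f$ be a nearest point to $\pi_jf$ in $T_{j-1}$, with a fixed rule for ties.

Put $g_j=\pi_jf-\pi_{j-1}f$. Then $\pi_jf$ determines $g_1,\dots,g_j$, and

$$
\|g_j\|_\mu\le2^{1-j},\qquad \|f-\pi_jf\|_\mu\le2^{1-j}.
$$

Let $\tau(x)$ be the first $j\ge1$ with $|g_j(x)|>j^{-3}$, or $J+1$ if there is none. For $j\le J$, put $A_j=\{\tau=j\}$. Chebyshev's inequality gives

$$
\mu(A_j)\le4j^64^{-j}. \tag{3}
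$$

Since $\|g_j\|_\infty\le\sqrt\kappa\,2^{1-j}$, the set $A_j$ is empty unless $j\le C\log(e\kappa)$. Now write

$$
f-\pi_0f=\sum_{j=1}^Jg_j1_{\{\tau>j\}}+v,\qquad v(x)=f(x)-(\pi_{\tau(x)-1}f)(x).
$$

The $j$th summand is bounded by $j^{-3}$ and is determined by $\pi_jf$. Apply (2) with $s=C(h+j)$, and take a union bound over $j$ and $T_j$. With probability at least $1-\delta/2$, for all $f$,

$$
\sum_j|Z(g_j1_{\{\tau>j\}})|\le C\sum_j\big(2^{-j}\sqrt{h+j}+j^{-3}(h+j)\big)\le Ch .
$$

On $\{\tau=J+1\}$ we have $|v|\le1/n$. By Cauchy–Schwarz and (3),

$$
\mu|v|\le1+\sum_j2^{2-j}\mu(A_j)^{1/2}\le C.
$$

Also $|v|\le\omega$. Therefore $|Z(v)|\le C+\sum_{x\in B_f}\omega(x)$, where $B_f=S\cap\{\tau\le J\}$. It remains to bound $|B_f|$ uniformly in $f$.

**A union bound across scales.** Consider a sequence $1\le j_1\le\dots\le j_s\le J$ in which the value $j$ occurs $n_j$ times. An element of $T_{j_s}$ determines the disjoint sets $A_1,\dots,A_{j_s}$. By (1), the probability that $|S\cap A_j|\ge n_j$ for all $j\le j_s$ is at most $\prod_j\mu(A_j)^{n_j}/n_j!$.

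Call the sequence *rare* if

$$
M2^{dj_s}\prod_{i=1}^s\big(16j_i^84^{-j_i}\big)\le\tfrac\delta2\,s!\,.
$$

By (3) and the multinomial theorem, the probability that some rare sequence occurs for some element of its net is at most

$$
\frac\delta2\sum_{s\ge1}\ \sum_{j_1\le\dots\le j_s}\frac{s!}{\prod_jn_j!}\prod_{i=1}^s\frac1{4j_i^2}\le\frac\delta2\sum_{s\ge1}\Big(\frac{\pi^2}{24}\Big)^s\le\frac\delta2 .
$$

Assume from now on that no rare sequence occurs.

**A recursion for the scales.** Fix $f$, let $t=|B_f|$, and list the values of $\tau$ on $B_f$ as $j_1\le\dots\le j_t$. Put

$$
Y_s=\sum_{i\le s}(2j_i-8\log_2j_i+17).
$$

The $i$th summand is at least $j_i$, so $Y_s\ge\max\{s,j_s\}$. No initial segment of the list is rare, which gives

$$
Y_s\le dj_s+\log_2(2M/\delta)+21s-\log_2s!\qquad(1\le s\le t).
$$

Let $s_0=\lceil C_0h/\log(eh)\rceil$, with $C_0$ large depending on $d$. For $s\ge s_0$, the last three terms have a nonpositive sum. If $t<s_0$ we are done. Otherwise, for $s_0\le s\le t$, we have $C_0\le Y_s\le dj_s$, and hence

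$$
Y_{s-1}\le Y_s-2j_s+8\log_2j_s\le\Big(1-\frac2d\Big)Y_s+8\log_2Y_s. \tag{4}
$$

Moreover, $Y_t\le dj_t\le C\log(e\kappa)$. There are three cases.

- If $d<2$, the right side of (4) is negative for large $C_0$. This is impossible, so $t<s_0$.
- If $d=2$, put $U_s=Y_s/24$. For large $C_0$, (4) gives $U_{s-1}\le\log U_s$. Thus $t-s_0\le\log^*U_t\le\log^*\kappa+C$.
- If $d>2$, put $a=\log\frac d{d-2}$. For large $C_0$, (4) gives $\log Y_s-\log Y_{s-1}\ge a-Y_s^{-1/2}\ge a/2$. So $Y_s$ grows geometrically, and $\sum_{s=s_0}^tY_s^{-1/2}\le C$. Summing gives $(t-s_0)a\le\log Y_t+C\le\log\log(e\kappa)+C$.

In all cases $t\le\Gamma_d(\kappa)+Ch/\log(eh)$. □

The next lemma is the example behind every lower bound involving $\Gamma_d$. Order the population, and let $V_i$ consist of its first $\min\{N,\lfloor2^i\kappa\rfloor\}$ points.

**Lemma 3.** (Fitting many points with few parameters) *Let $d\ge2$ and $D=\lfloor d\rfloor$. There are an integer $t\ge\max\{0,\Gamma_d(\kappa)-C\}$ and functions $g_v:X\to[0,\infty)$, indexed by $v\in\mathbb R^D$ and $\mathbb Z^D$-periodic in $v$, such that:*

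*(a) $\mu g_v\le1$ and $\|g_v\|_\mu\le1$.*

*(b) $\|g_v-g_{v'}\|_\mu\le\|v-v'\|_\infty^{D/d}$. In particular, $\mathcal N(\varepsilon,\{g_v\},\|\cdot\|_\mu)\le\varepsilon^{-d}$ for $0<\varepsilon\le1$.*

*(c) For any $x_1\in V_1,\dots,x_t\in V_t$, some $v$ in a fixed finite set satisfies $g_v(x_i)\ge2^i$ for all $i\le t$.*

*Proof.* **Block lengths.** Put $K_0=0$ and $K_i=K_{i-1}+k_i$, where

$$
k_i=\Big\lceil\frac{2K_{i-1}}{d-2}+C_1i\Big\rceil\quad(d>2),\qquad k_i=50\cdot32^i\,4^{K_{i-1}}\quad(d=2),
$$

and $C_1$ is large depending on $d$. Let $t$ be the largest integer with $2^{DK_t}\le\kappa$.

For $d>2$, the recursion gives $K_i\le C(\frac d{d-2})^i$. For $d=2$, it gives $12K_i\le\exp(12K_{i-1})$ when $i\ge2$, so $\log^*(12K_i)\le i+C$. Since $\kappa<2^{DK_{t+1}}$, both cases yield $\Gamma_d(\kappa)\le t+C$.

**Addresses.** Write $|z|$ for the sup-norm distance from $z\in\mathbb R^D$ to $\mathbb Z^D$. For each $i\le t$, distribute the points of $V_i$ as evenly as possible over the grid $(2^{-k_i}\mathbb Z/\mathbb Z)^D$. Call the position of $x$ its address $z_i(x)$.

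Because $2^{Dk_i}\le\kappa$, each grid point receives $\mu$-mass at most $2^{i+1-Dk_i}$. Counting grid points gives, for every $z$ and $1\le l\le k_i$,

$$
\mu\{x\in V_i:\ |z_i(x)-z|\le2^{1-l}\}\le2\cdot5^D\,2^{i-Dl}. \tag{5}
$$

**The functions.** Let $\chi(s)=\min\{1,(2-s)_+\}$, and define

$$
\Phi_i(s)=\chi(2^{k_i}s)\quad(d>2),\qquad \Phi_i(s)=\frac1{k_i}\sum_{l=1}^{k_i}\chi(2^ls)\quad(d=2).
$$

In both cases $0\le\Phi_i\le1$, and $\Phi_i=1$ on $[0,2^{-k_i}]$. Set

$$
g_v=\sum_{i=1}^t\phi_{i,v},\qquad \phi_{i,v}(x)=2^i\,1_{V_i}(x)\,\Phi_i\big(|z_i(x)-2^{K_{i-1}}v|\big).
$$

For (c), choose $v$ with $K_t$ binary digits in each coordinate. Let digits $K_{i-1}+1,\dots,K_i$ be those of the corresponding coordinate of $z_i(x_i)$. Then $|z_i(x_i)-2^{K_{i-1}}v|\le2^{-k_i}$, so $\phi_{i,v}(x_i)=2^i$.

For (a), inequality (5) bounds $\mu\phi_{i,v}$ by $2\cdot5^D4^i2^{-Dk_i}$ when $d>2$, and by $50\cdot4^i/k_i$ when $d=2$. Both bounds are at most $8^{-i}$. Hence $\|\phi_{i,v}\|_\mu^2\le2^i8^{-i}=4^{-i}$, and summing over $i$ proves (a).

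For (b), put $\Delta=\|v-v'\|_\infty$. Suppose first that $d>2$. The difference $\phi_{i,v}-\phi_{i,v'}$ is bounded in absolute value by $2^i\min\{1,2^{K_i}\Delta\}\le2^i(2^{K_i}\Delta)^{D/d}$. It is supported on two sets of the form (5) with $l=k_i$. By the choice of $k_i$,

$$
\|\phi_{i,v}-\phi_{i,v'}\|_\mu\le2\cdot5^{D/2}\,2^{3i/2-Dk_i/2+DK_i/d}\Delta^{D/d}\le2^{-i}\Delta^{D/d}.
$$

Now let $d=2$. The summands of $\Phi_i$ vary on intervals with disjoint interiors. The squared local Lipschitz constant of $\Phi_i$ at $s$ is therefore at most $k_i^{-2}\sum_{l\le k_i}4^l1_{\{s\le2^{1-l}\}}$. At $s=|z_i(x)-z|$, this has $\mu$-integral over $V_i$ at most $50\cdot2^i/k_i$, by (5). Integrating along the segment from $v$ to $v'$ and using Minkowski's inequality gives

$$
\|\phi_{i,v}-\phi_{i,v'}\|_\mu\le2^{i+K_{i-1}}\big(50\cdot2^i/k_i\big)^{1/2}\Delta=2^{-i}\Delta .
$$

Summing over $i$ proves the increment bound. Finally, for $\eta\le1$, the unit cube is covered by $\lceil1/(2\eta)\rceil^D\le\eta^{-D}$ sup-norm balls of radius $\eta$. Take $\eta=\varepsilon^{d/D}$. □

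*Proof of Theorem 2.* For the upper bound, apply Theorem 1 with $M=1$ and $\omega\le1$, and integrate over $\delta$. The single value $f_0$ of $\pi_0$ has $\mathbb E|Z(f_0)|\le1$ by (1). This gives $\Gamma_d(\kappa)+C$. Also $|Z(f)|\le n$.

The lower bound is trivial for $d<2$. For $d\ge2$, take $\mathcal F=\{\min(1,g_v)\}$, which is admissible by Lemma 3. Let $\bar t=\min\{n,t\}$, and let $H$ count the indices $i\le\bar t$ with $|S\cap V_i|\ge i$.

If $V_i=X$, this inequality always holds. Otherwise $|S\cap V_i|$ has mean at least $2^i-1$ and variance at most $2^i$, so the inequality fails with probability at most $4\cdot2^{-i}$. For the successful indices, we can greedily choose distinct points $x_i\in S\cap V_i$. Lemma 3(c) now gives

$$
\max_v\sum_{x\in S}\min\{1,g_v(x)\}\ge H,\qquad H\le\bar t,\qquad \mathbb E(\bar t-H)\le4. \tag{6}
$$

Since $\mu g_v\le1$, we obtain $\mathbb E\sup_fZ(f)\ge\bar t-5$. □

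## C Proofs of Section 4

### C.1 Proofs of Subsection 4.1

**Lemma 4.** *Suppose $\mathcal N(\varepsilon,\mathcal F,L_2(P))\le\varepsilon^{-d}$ for $0<\varepsilon\le1$, and $|f|\le b$ for all $f\in\mathcal F$, where $b\ge1$. Put $\lambda=\min\{b,\kappa\}$ and $h=\log(en/\delta)$. With probability at least $1-\delta$, for all $f\in\mathcal F$,*

$$
|P_Sf-Pf|\le\frac14Pf^2+\frac{C\lambda}n\left(\frac h{\log(e\lambda)}+\frac h{\log(eh)}+\Gamma_d(\kappa)\right).
$$

*Proof.* Apply Theorem 1 with $M=n^{d/2}$ and $\delta/2$. Here $\omega\le\min\{2b,2\sqrt\kappa\}\le2\lambda$.

Next, apply Lemma 1 and Markov's inequality to the positive and negative parts of each value of $\pi_0$. With probability at least $1-\delta/2$, for all $f$,

$$
|Z(\pi_0f)|\le\tfrac18\|\pi_0f\|_\mu^2+C\lambda h/\log(e\lambda).
$$

Add the two estimates, use $\|\pi_0f\|_\mu^2\le2\|f\|_\mu^2+8$, and divide by $n$. □

*Proof of Theorem 3.* Take $h=\log(en/\delta)$ and $b=(2h)^{1/\alpha}$. Assumption 3 gives $P(F>b)\le\delta/n$. So with probability at least $1-\delta$, every $f_w$ agrees with $[f_w]_b$ on $S$. By Assumption 2,

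$$
|Pf_w-P[f_w]_b|\le\sqrt{Pf_w\cdot P(F>b)}\le\tfrac14Pf_w+1/n .
$$

Clipping increases neither covering numbers nor second moments, and $\log(e\lambda)\le C\log(eh)$. After rescaling $\delta$ by a constant, Lemma 4 gives, with probability at least $1-\delta/3$,

$$
|P_Sf_w-Pf_w|\le\tfrac12Pf_w+C\rho_\alpha(n,\delta)\qquad\text{for all }w. \tag{7}
$$

On the test set, (7) implies $\mathcal E_u(w)\le\frac32Pf_w+C\rho_\alpha(u,\delta)$ for all $w$. On the training set, (7) and $P_mf_{\hat w_m}\le0$ imply $Pf_{\hat w_m}\le C\rho_\alpha(m,\delta)$. This proves the first claim.

For the second claim, note that $|z-[z]_1|\le z^2/4$. Lemma 4 with $b=1$ gives, with probability at least $1-\delta/3$,

$$
P_m[f_w]_1\ge\tfrac12Pf_w-C\rho_\infty(m,\delta)\qquad\text{for all }w.
$$

So the min-max objective at $w^*$ is at most $C\rho_\infty(m,\delta)$. The same then holds at $\tilde w_m$, and in particular $P_m[f_{\tilde w_m}]_1\le C\rho_\infty(m,\delta)$. Using the last display again gives $Pf_{\tilde w_m}\le C\rho_\infty(m,\delta)$. □

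For the lower bounds, we record a consequence of Lemma 3(c). Suppose $\Gamma_d(\kappa)$ is large and $s=\lfloor\Gamma_d(\kappa)/4\rfloor$, so that $2s\le t$. Using the indices $s+1,\dots,2s$, we obtain:

$$
\text{for every }B\subseteq V_s\text{ with }|B|\le s,\text{ some }v\text{ in the finite set has }g_v\ge2^s\text{ on }B. \tag{8}
$$

Restricting $v$ to the finite set increases the covering bound to at most $(2/\varepsilon)^d$.

**Lemma 5.** *Let $n\ge C$, $\kappa\ge160$ and $\Gamma_d(\kappa)\le\sqrt n$. Put $\Lambda=\min\{\kappa,\log^{1/\alpha}(en)\}$. There are $r\in[c\rho_\alpha(n),1]$, a set $V$ with $P(V)\le n^{-1/2}$, and a finite class $\mathcal G$ such that*

$$
0\le g\le\Lambda1_V,\qquad Pg\le r,\qquad Pg^2\le160r\qquad(g\in\mathcal G).
$$

*Moreover, $\mathcal N(\varepsilon,\mathcal G,L_2(P))\le(2/\varepsilon)^d$ for $0<\varepsilon\le1$, and $\mathbb P(\max_gP_Sg\ge16r)\ge1/2$.*

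*Proof.* **Case 1: $\Gamma_d(\kappa)\le\log(en)/\log(e\Lambda)$.** Put

$$
q=\lceil\max\{\Lambda,160\}\rceil,\qquad s=\Big\lfloor\frac{d\log n}{4\log q}\Big\rfloor,\qquad r=\frac{\Lambda s}{32n}.
$$

Let $V$ consist of $s$ disjoint regions. Each region has $q$ cells, and each cell has $\lceil3\kappa/q\rceil\le5\kappa/q$ points. Then $P(V)\le5s/n\le n^{-1/2}$. A member of $\mathcal G$ equals $\Lambda$ on one cell of each region and vanishes elsewhere.

We have $Pg\le5\Lambda s/(qn)\le r$ and $Pg^2\le5\Lambda^2s/(qn)\le160r$. The class has $q^s\le n^{d/4}$ members and, for large $n$, diameter at most $n^{-1/4}$. This gives the covering bound.

By (1), $S$ misses a given region with probability at most $e^{-3}$. So with probability at least $1/2$, it meets at least half of the regions. In that event $\max_gP_Sg\ge\Lambda s/(2n)=16r$.

**Case 2: $\Gamma_d(\kappa)>\log(en)/\log(e\Lambda)$.** Now $d\ge2$, and $s=\lfloor\Gamma_d(\kappa)/4\rfloor\ge c\log n/\log\log n$. For large $n$, this gives $s\ge16$ and $2^s\ge\max\{\Lambda,4s\}$. Let $V\subseteq V_s$ consist of the first $\lfloor4s\kappa\rfloor$ points, so that $P(V)\le4s/n\le n^{-1/2}$. With $v$ in the finite set, take

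$$
\mathcal G=\{\min(\Lambda,g_v)1_V\},\qquad r=\frac{\Lambda s}{16n}.
$$

Lemma 3 gives the covering bound, and shows that $Pg$ and $Pg^2$ are at most $1/n\le r$. By Chebyshev's inequality, $|S\cap V|\ge s$ with probability at least $1/2$. In that event, (8) gives $\max_gP_Sg\ge\Lambda s/n=16r$.

In both cases $c\rho_\alpha(n)\le r\le1$ for large $n$. □

*Proof of Theorem 4.* We have $\rho_\alpha(n,\delta)\le\rho_\alpha(n)\log^{1+1/\alpha}(e/\delta)$, so the upper bounds follow by integrating Theorem 3.

For the lower bounds, it suffices to construct problems of bounded $L_2(P)$ diameter that satisfy Assumptions 1–3 up to constant factors. Multiplying their losses by a small constant then gives the assumptions exactly. A lower bound on the average risk over random problems also bounds the supremum.

**Step 1: every learner pays $c\log(m)/m$.** Let $S$ be the training set, $\kappa=N/m$ and $Q=\lfloor m^{\min(d,1)/4}\rfloor$. Fix a set $V$ of $\lfloor\kappa Q\log Q/8\rfloor$ points. Draw $j^*$ uniformly from $\{1,\dots,Q\}$. Give the points of $V$ independent uniform labels in $\{1,\dots,Q\}\setminus\{j^*\}$, and label all other points $0$.

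For $1\le j\le Q$, let $\ell_j$ be the indicator of label $j$. Then $\ell_{j^*}=0$, so Assumption 2 holds. There are at most $m^{d/4}$ losses, and their diameter is at most $\sqrt{P(V)}\le m^{-1/4}$, so Assumption 1 holds.

The event $|S\cap V|\le\frac14Q\log Q$ has probability at least $1/2$. Fix such an $S$. Collecting all of $Q-1$ coupons takes $(1+o(1))Q\log Q$ draws in probability. So for large $m$, some label in $\{1,\dots,Q\}\setminus\{j^*\}$ is unseen with probability at least $1/2$. Given the observations, $j^*$ is uniform on the unseen labels. The learner therefore misses $j^*$ with probability at least $1/4$.

A miss has conditional expected test loss $|V\setminus S|/(u(Q-1))$. Conditioning on $|S\cap V|$ being small can only increase the mean $uP(V)$ of $|V\setminus S|$. The risk is thus at least $P(V)/(8Q)\ge c\log(m)/m$.

**Step 2: every learner pays $c\Gamma_d(N/m)/m$.** Keep $S$ and $\kappa$ as in Step 1. We may assume $\Gamma_d(\kappa)\ge\log m$, so that $\kappa$ and $s=\lfloor\Gamma_d(\kappa)/4\rfloor$ are large. Let $V$ consist of the first $\lfloor s\kappa/2\rfloor$ points. Take the zero loss together with the losses $(1-g_v)_+1_V$, with $v$ in the finite set. Assign these losses to the hypotheses by a uniformly random permutation. The assumptions hold up to constants.

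With probability at least $1/2$, we have $|S\cap V|\le s$. By (8), a second hypothesis then has zero loss on all of $S$. By symmetry, the learner misses the zero loss with conditional probability at least $1/2$. Since $\sum_xg_v(x)\le\kappa$, every other hypothesis has test loss at least

$$
\frac{|V|-s-\kappa}u\ge\frac s{4m}.
$$

Steps 1 and 2 together give the lower bound $c\rho_\infty(m)$.

**Step 3: every learner pays $c\rho_\alpha(u)$, and ERM pays $c\rho_\alpha(m)$.** Let $n\in\{m,u\}$. If $N/n<160$, then $\rho_\alpha(n)\le C\log(m)/m$, and Step 1 suffices.

Otherwise take $r,V,\mathcal G$ from Lemma 5. For labels $y:X\to\{-1,1\}$, define

$$
\ell_0=\Lambda1_V,\qquad \ell_g=\Lambda1_V+2r-yg\quad(g\in\mathcal G).
$$

For every $y$, these losses are nonnegative and $w^*=0$. Also $Pf_g\ge r$ and $Pf_g^2\le8r^2+320r\le328Pf_g$. The covering numbers exceed those of $\mathcal G$ by at most one. The envelope is at most $2\Lambda1_V+2$. A small constant multiple of it satisfies Assumption 3, because $P(V)\le n^{-1/2}$ and $\Lambda\le\log^{1/\alpha}(en)$.

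For $n=u$, draw $y$ uniformly. The test labels are independent of what the learner sees, so $\mathbb EP_uf_{\hat w}\ge0$. Lemmas 2 and 5 give

$$
\mathbb E\,\mathcal E_u(\hat w)\ge\mathbb E\max_gP_u(yg)-2r\ge4r-r-2r=r .
$$

For $n=m$, take $y\equiv1$. With probability at least $1/2$, some $g$ has $P_mf_g<0$, and ERM returns a member of $\mathcal G$. In every problem, ERM satisfies

$$
\mathcal E_u(\hat w_m)\ge P_uf_{\hat w_m}=\frac{NPf_{\hat w_m}-mP_mf_{\hat w_m}}u\ge Pf_{\hat w_m}. \tag{9}
$$

Its expected risk here is therefore at least $r/2$. □

### C.2 Proof of Subsection 4.2

*Proof of Theorem 5.* **Upper bound.** For the moment, let $n$ be any sample size. For $R=1,2,4,\dots$, the class

$$
\mathcal F_R=\{f_w:\ \sqrt n\,\|w-w^*\|_2\le R\}
$$

satisfies the hypothesis of Theorem 1 with $M=(3R)^d$ and $\omega\le1$. Its members have $\|f\|_\mu\le R$ and $\|f\|_\infty\le1$.

Apply Theorem 1 to $\mathcal F_R$, and apply (2) to the values of $\pi_0$, each with total failure probability $\delta/(4R)$. Put $h_R=\log(eR/\delta)$. With probability at least $1-\delta$, for all $R$,

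$$
\sup_{f\in\mathcal F_R}|Z(f)|\le\Gamma_d(\kappa)+C(R\sqrt{h_R}+h_R)\le\Gamma_d(\kappa)+\frac\gamma8R^2+C\log\frac e\delta .
$$

For a given $w$, the smallest admissible $R$ has $R^2\le1+4n\|w-w^*\|_2^2$. Hence, for all $w$,

$$
|P_Sf_w-Pf_w|\le\frac12Pf_w+\frac{\Gamma_d(N/n)+C\log(e/\delta)}n .
$$

Apply this to the training and test sets, argue as after (7), and integrate over $\delta$. The last term decreases with $n$, and $\mathcal E_u\le1$. This gives the upper bound.

**The lower bound $c/n$.** Now let $n=\min\{m,u\}$. Take $\ell_w(x)=\frac14\|w-y(x)e_1\|_2^2$ with independent uniform signs $y(x)$. Assumption 4 holds for every $y$, and $\mathcal E_u(w)=\frac14\|w-(P_uy)e_1\|_2^2$. The expected risk is $\frac14(1/m+1/u)$ for ERM, and at least $1/(4u)$ for every learner.

This settles $d=1$. For $d\ge2$, take $g_v$ and $t$ from Lemma 3, and put $\bar t=\min\{n,t\}$. The same example suffices if $\bar t<50d$.

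**The remaining case.** Assume $\bar t\ge50d$, so that $\bar t\ge c\min\{n,1+\Gamma_d(N/n)\}$. Put $r=\bar t/(50n)$. Then $nr\ge d$ and $9r\le1$. Define

$$
G_w=\min\{1,g_{\sqrt n\,w}\},\qquad \zeta(w)=\min\big\{1,(\|w\|_2/\sqrt r-1)_+\big\},
$$

$$
\ell_w(x)=\tfrac14\big(1+\|w\|_2^2-y(x)\zeta(w)G_w(x)\big),\qquad y:X\to\{-1,1\}.
$$

By Lemma 3, the map $w\mapsto G_w$ is $1$-Lipschitz into $L_2(P)$, with $\|G_w\|_{L_2(P)}\le n^{-1/2}$ and $PG_w\le1/n\le r/2$. So $w\mapsto\zeta(w)G_w$ is $2$-Lipschitz, and $w\mapsto\ell_w$ is $1$-Lipschitz. Since $\zeta$ vanishes when $\|w\|_2^2\le r$, we have $w^*=0$ and $Pf_w\ge\|w\|_2^2/8$. Thus Assumption 4 holds for every $y$.

The shell $2\sqrt r\le\|w\|_2\le3\sqrt r$ contains an axis-parallel cube of side $n^{-1/2}$, because $nr\ge d$. By periodicity, every function $\min\{1,g_v\}$ equals some $G_w$ with $\zeta(w)=1$ and $\|w\|_2^2\le9r$. By (6), $\max_vP_S\min\{1,g_v\}$ is at least $\bar t/(2n)=25r$, both in expectation and with probability at least $1/2$.

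If $n=m$, take $y\equiv1$. With probability at least $1/2$, some $w$ has $P_mf_w<0$. This forces $\zeta(\hat w_m)>0$, and hence $Pf_{\hat w_m}\ge r/8$. By (9), the expected risk of ERM is at least $r/16$.

If $n=u$, draw $y$ uniformly. Every learner has $\mathbb EP_uf_{\hat w}\ge0$, so Lemma 2 gives

$$
4\,\mathbb E\,\mathcal E_u(\hat w)\ge\tfrac{25}2r-r-9r\ge r .
$$

In both cases the risk is at least $c\bar t/n$, as required. □
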